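\documentclass[12pt]{article}
\usepackage[letterpaper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SDP}{\mathsf{SDP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\soft}{soft}
\allowdisplaybreaks[1]

\title{In sparse recovery from quadratic equations, weak linear terms break the square root bottleneck, but the lifted $\ell_1$ program needs strong ones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a $k$-sparse unit vector $x_0\in\R^n$ observed through $m$ equations $b_i=2\lambda\ip{c_i}{x_0}+(1-\lambda)\ip{A_i}{x_0x_0^T}$ with Gaussian coefficients. For incoherent vectors and $\lambda\gtrsim k^{-1/2}$, Cosse gave the sufficient condition $m\gtrsim k^2(1-\lambda)^2/\lambda^2$ for recovery by the lifted $\ell_1$ semidefinite program. We determine the sample complexity of this program for every $x_0$ with $k\le n/2$ and every $\lambda\in(0,1]$. Up to absolute constants it equals
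\[
k\log(en/k)+(1-\lambda)^2R^2\log(1+n/R^2),\qquad R=\|x_0\|_1\sqrt{k+\lambda^{-2}}.
\]
We also find the leading constant when $\|x_0\|_1\to\infty$, $R^2=o(n)$ and one of the two terms dominates. We then show that adding a data dependent linear term to the objective gives exact recovery from $O(k\log(en/k)/(\lambda^2+\|x_0\|_\infty^2))$ equations. The linear regime is thus reached at every fixed $\lambda>0$, instead of $\lambda=1-O(k^{-1/2})$, and without incoherence. A lower bound for low degree polynomials indicates that this dependence on $\lambda$ is the best possible in polynomial time.
\end{abstract}

\section{Introduction}

\subsection{Linear terms, lifting and the square root bottleneck}

A $k$-sparse unit vector $x_0\in\R^n$ can be computed by $\ell_1$ minimization from $O(k\log(en/k))$ Gaussian linear equations (see for example~\cite{CRPW}). The same number of Gaussian quadratic equations determines $x_0$ up to sign. However, when $x_0$ is \emph{flat}, meaning that its nonzero entries are $\pm k^{-1/2}$, the known polynomial time methods need about $\min\{k^2,n\}$ equations. This gap is the square root bottleneck.

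For rank one measurements, Li and Voroninski~\cite{LV} proved that a lifted convex program succeeds with $O(\|x_0\|_1^2k\log n)$ equations, and that this is nearly sharp for flat vectors. Oymak et al.~\cite{OJFEH} showed that combining the $\ell_1$ and nuclear norms cannot remove the gap. For full Gaussian matrices, the iterative methods of~\cite{CNL,WHH} use $O(k^2\log n)$ equations. A large entry is known to help~\cite{LWB}: if $\mu_0=\|x_0\|_\infty$, then $k/\mu_0^2$ equations suffice up to logarithmic factors~\cite{Cosse2}.

A strong external field makes the landscape of a spherical spin glass trivial~\cite{BCNS}. Guided by this fact, Cosse~\cite{Cosse1} asked whether linear terms in the equations can remove the bottleneck. In his model one observes
\begin{equation}\label{model}
b_i=\ip{\tilde A_i}{X_0},\qquad
\tilde A_i=\begin{bmatrix}0&\lambda c_i^T\\ \lambda c_i&(1-\lambda)A_i\end{bmatrix},\qquad
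X_0=\begin{bmatrix}1&x_0^T\\ x_0&x_0x_0^T\end{bmatrix},
\end{equation}
for $i=1,\dots,m$, where the entries of $c_i\in\R^n$ and $A_i\in\R^{n\times n}$ are independent standard Gaussians. The lifted $\ell_1$ program, called $\SDP_2(\tilde A,\lambda)$ in~\cite{Cosse1}, is
\begin{equation}\label{sdp2}
\begin{split}
\min\quad&\|X\|_{\ell_1}\\
\text{subject to}\quad&\ip{\tilde A_i}{X}=b_i,\quad i=1,\dots,m,\\
&X=\begin{bmatrix}1&x^T\\ x&\tilde X\end{bmatrix}\succeq0,\quad \Tr(X)=2.
\end{split}
\end{equation}
We say that a program \emph{recovers} $x_0$ if $X_0$ is its unique minimizer. With $\tilde\mu_0=\sqrt k\mu_0\in[1,\sqrt k]$, the main theorem of~\cite{Cosse1} states that~\eqref{sdp2} recovers $x_0$ with high probability if, up to logarithmic factors,
\begin{equation}\label{old}
m\gtrsim k^2\tilde\mu_0^4\,\frac{(1-\lambda)^2}{\lambda^2}\qquad\text{and}\qquad\lambda\gtrsim\tilde\mu_0k^{-1/2}.
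\end{equation}
At $\lambda=1$ the same paper asks for $m\gtrsim k\tilde\mu_0^6$. We know of no later improvement for this model, as the sequel~\cite{Cosse2} treats purely quadratic equations. The simulations in~\cite{Cosse1} suggest that incoherence is not needed. They also show that a small positive $\lambda$ can be worse than $\lambda=0$.

Two questions remain. \emph{How many equations does $\SDP_2(\tilde A,\lambda)$ really need? How weak can the linear terms be if another efficient method is to break the bottleneck?} We settle the first question up to absolute constants. For the second we give an algorithm and a matching low degree lower bound.

Throughout, $S$ is the support of $x_0$, $1\le|S|=k\le n/2$, $\Omega=S\times S$ and $0<\lambda\le1$. We set
\[
s=\sign(x_0),\qquad L=\|x_0\|_1\in[1,\sqrt k],\qquad\theta=\frac{1-\lambda}{2\lambda},
\]
with $\sign(0)=0$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_{\ell_1}$ are the operator, Frobenius, nuclear and entrywise $\ell_1$ norms. An index set written as a subscript means that all other entries are set to zero. The letters $c,C$ denote positive absolute constants which may change from line to line, and $\asymp$ is equality up to such constants.

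\subsection{Main results}

The sample complexity of~\eqref{sdp2} is expressed through the quantities
\begin{equation}\label{defM}
R=L\sqrt{k+\lambda^{-2}},\qquad\ell=\log(1+n/R^2),\qquad M=k\log(en/k)+(1-\lambda)^2R^2\ell.
\end{equation}

\begin{theorem}\label{thmOrder}
For every $x_0$ and $\lambda$ as above, the probability that $\SDP_2(\tilde A,\lambda)$ recovers $x_0$ is at least $1-Ce^{-cM}$ if $m\ge CM$, and at most $Ce^{-cM}$ if $m\le cM$.
\end{theorem}

There is no assumption on the coherence or the signs of $x_0$, and no lower bound on $\lambda$. We note three consequences.

First, in the range $\lambda\gtrsim k^{-1/2}$, the second term of $M$ is of order $(1-\lambda)^2kL^2\ell$. Up to logarithms this is smaller than~\eqref{old} by the factor $k\tilde\mu_0^4/(\lambda^2L^2)$. Concentrating the mass of $x_0$ on few entries therefore makes recovery easier. In particular $O(k\log(en/k))$ equations suffice whenever $(1-\lambda)/\lambda\lesssim1/L$.

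Second, for flat vectors with $k^2\le n$ and fixed $\lambda<1$, the program needs at least of order $k^2$ equations. It does not break the bottleneck for such $\lambda$.

Third, for $\lambda\ll k^{-1/2}$ the second term of $M$ is of order $L^2\lambda^{-2}\log(1+n\lambda^2/L^2)$. It reaches order $n$ when $\lambda\lesssim L/\sqrt n$. This establishes the deterioration at small $\lambda$ which was observed numerically in~\cite{Cosse1}. Remark~\ref{remColumn} identifies its cause.

Our second result gives the leading constant. Let
\begin{equation}\label{defQ}
Q^2=1+\frac{L^2-1}{1+4\theta^2}+\frac{k-L^2}{1+2\theta^2},\qquad m_1=2k\log(n/k),\qquad m_2=4\theta^2(1+L)^2Q^2\ell.
\end{equation}

\begin{theorem}\label{thmSharp}
Consider a sequence of instances $(n,x_0,\lambda)$ with $L\to\infty$ and $R^2=o(n)$, and fix $\eps\in(0,1)$. The probability that $\SDP_2(\tilde A,\lambda)$ recovers $x_0$ tends to $1$ if $m\ge(1+\eps)(\sqrt{m_1}+\sqrt{m_2})^2$, and to $0$ if $m\le(1-\eps)\max\{m_1,m_2\}$.
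\end{theorem}

The two bounds agree when $m_2/m_1$ tends to $0$ or to $\infty$, which covers every fixed $\lambda$. When $m_1\asymp m_2$ they leave a factor of at most $4$. For flat vectors with $1\ll k\ll\sqrt n$ and fixed $\lambda<1$, the phase transition is at
\[
m=(1+o(1))\,\frac{(1-\lambda)^2}{\lambda^2+(1-\lambda)^2}\;k^2\log(n/k^2).
\]

This quadratic cost comes from the objective of~\eqref{sdp2}. Let $\SDP_3(\tilde A,\lambda)$ be the program with the same constraints and the objective
\begin{equation}\label{sdp3}
\|X\|_{\ell_1}-2\Gamma\ip vx,\qquad\Gamma=15k\sqrt n.
\end{equation}
Here $v$ is a unit vector, defined in section~\ref{secTilt}. It is computed from the data and from $k$ by $O(n\log(n/\lambda))$ hard thresholding steps.

\begin{theorem}\label{thmTilt}
For every $x_0$ and $\lambda$ as above, $\SDP_3(\tilde A,\lambda)$ recovers $x_0$ with probability at least $1-4e^{-k\log(en/k)}$ provided that
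\[
m\ge C\,\frac{k\log(en/k)}{\lambda^2+\mu_0^2}.
\]
\end{theorem}

For $\lambda$ bounded away from $1$, this improves on~\eqref{old} by a factor of order at least $k\tilde\mu_0^4$, up to logarithms. Every fixed $\lambda>0$ gives the sample complexity of linear compressed sensing, and the bottleneck is broken once $\lambda\gg k^{-1/2}$. For $\lambda\le\mu_0$ the rate is that of~\cite{Cosse2}, so the new range is $\lambda\gg\mu_0$.

Finally, let $\mathbb P_1$ be the law of the data $(c_i,A_i,b_i)_{i\le m}$ when $x_0$ is a uniformly random flat $k$-sparse vector. Let $\mathbb P_0$ be the law obtained by replacing $b$ with an independent copy. For $m>k$, the system almost surely has no $k$-sparse solution under $\mathbb P_0$, so a recovery algorithm distinguishes the two laws.

\begin{proposition}\label{propLow}
Assume that $k^2=o(n)$ and that the integer $D\ge1$ satisfies
\[
m+D\le\frac{k\log(n/k^2)}{10(\lambda^2+D/k)}.
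\]
Then $|\E_{\mathbb P_1}f-\E_{\mathbb P_0}f|\le o(1)\sqrt{\operatorname{Var}_{\mathbb P_0}f}$, uniformly over all polynomials $f$ of degree at most $2D$ in the data.
\end{proposition}

For $k\le n^{1/2-\eps}$ this matches Theorem~\ref{thmTilt} up to a constant when $\lambda^2\ge D/k$, and up to a factor of order $D$ otherwise. Such bounds are a standard form of evidence for hardness~\cite{KWB}. They do not rule out all polynomial time algorithms.

Section~\ref{secCone} reduces recovery by~\eqref{sdp2} to the Gaussian width of an explicit cone. Section~\ref{secWidth} estimates this width from both sides and proves Theorems~\ref{thmOrder} and~\ref{thmSharp}. Section~\ref{secTilt} proves Theorem~\ref{thmTilt} and Proposition~\ref{propLow}. No result of~\cite{Cosse1} is used in the proofs.

\section{\label{secCone}Unique recovery and the descent cone of $\SDP_2(\tilde A,\lambda)$}

Let $\mathcal K$ be the set of matrices $X$ which satisfy the last line of~\eqref{sdp2}. To $X\in\mathcal K$ we associate the pair $h=x-x_0$, $H=\tilde X-x_0x_0^T$. It lies in the Euclidean space $\mathbb V=\R^n\times\mathcal S^n$, where $\mathcal S^n$ is the space of symmetric matrices with the Frobenius inner product. For any $(h,H)\in\mathbb V$ put
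\begin{align*}
Z&=H-x_0h^T-hx_0^T,\\
F(h,H)&=2\ip sh+s^THs+2\|h_{S^c}\|_1+\|H_{\Omega^c}\|_{\ell_1},\\
N(h,H)&=\big(\|h\|_2^2+\theta^2\|H\|_F^2\big)^{1/2}.
\end{align*}
The function $F$ is the directional derivative of $\|\cdot\|_{\ell_1}$ at $X_0$. If the pair comes from $X\in\mathcal K$, then $\Tr H=0$ and
\begin{equation}\label{basic}
Z=(\tilde X-xx^T)+hh^T\succeq hh^T,\qquad\Tr Z=-2\ip{x_0}h,\qquad\|X\|_{\ell_1}-\|X_0\|_{\ell_1}\ge F(h,H).
\end{equation}
In particular $\ip{x_0}h<0$ unless $X=X_0$.

\begin{lemma}\label{lemCone}
Let $\mathcal D_0$ be the convex cone generated by the pairs $(h,H)$ of the matrices $X\in\mathcal K$ with $\|X\|_{\ell_1}\le\|X_0\|_{\ell_1}$. Its closure is
\[
\mathcal D=\{(h,H)\in\mathbb V:\ \Tr H=0,\ Z\succeq0,\ F(h,H)\le0\}.
\]
\end{lemma}

\begin{proof}
The cone $\mathcal D$ is closed and convex, and it contains $\mathcal D_0$ by~\eqref{basic}. It contains $(-x_0,0)$, where $F=-2L<0$, so the points with $F<0$ are dense in $\mathcal D$. For such a point and $t>0$ put
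\[
x_t=\frac{x_0+th}{\sqrt{1+t^2\|h\|_2^2}},\qquad\tilde X_t=\frac{(x_0+th)(x_0+th)^T+tZ}{1+t^2\|h\|_2^2}.
\]
Then $\tilde X_t\succeq x_tx_t^T$ and $\Tr\tilde X_t=1$, so these blocks define $X_t\in\mathcal K$. The pair of $X_t$ is $t(h,H)+O(t^2)$, and $\|X_t\|_{\ell_1}-\|X_0\|_{\ell_1}=tF(h,H)+O(t^2)$ is negative for small $t$.
\end{proof}

Let $(g,G)$ be a standard Gaussian vector of $\mathbb V$. The variables $g_j$, $G_{jj}$ and $G_{ij}$ for $i<j$ are independent, with variances $1$, $1$ and $1/2$. Define
\[
W=\sup\{\ip gh+\theta\ip GH:\ (h,H)\in\mathcal D,\ N(h,H)\le1\},\qquad\delta=\E W^2.
\]
As $W$ is a $1$-Lipschitz function of $(g,G)$, the Gaussian Poincar\'e inequality gives
\begin{equation}\label{poincare}
(\E W)^2\le\delta\le(\E W)^2+1.
\end{equation}
Recall that the statistical dimension of a closed convex cone in $\R^d$ is the expected squared norm of the projection of a standard Gaussian vector onto the cone. The statistical dimensions of a cone and of its polar add up to $d$.

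\begin{proposition}[{\cite[Theorem 7.1]{ALMT}}]\label{propALMT}
Let a closed convex cone in $\R^d$ have statistical dimension $\delta'$, and let $t>0$. A uniformly random subspace of codimension at least $\delta'+t$ contains a nonzero point of the cone with probability at most $C\exp\big(-ct^2/(\min\{\delta',d-\delta'\}+t)\big)$.
\end{proposition}

\begin{proposition}\label{propCriterion}
Let $\eps\in(0,1)$. The probability that $\SDP_2(\tilde A,\lambda)$ recovers $x_0$ is at least $1-Ce^{-c\eps^2\delta}$ if $m\ge(1+\eps)\delta$, and at most $Ce^{-c\eps^2\delta}$ if $m\le(1-\eps)\delta$.
\end{proposition}

\begin{proof}
The map
\begin{equation}\label{defA}
\mathcal A:\mathbb V\to\R^m,\qquad\mathcal A(u,U)=\big(\ip{c_i}u+\ip{A_i}U\big)_{i\le m}
\end{equation}
has independent standard Gaussian entries in an orthonormal basis of $\mathbb V$. A matrix $X\in\mathcal K$ is feasible if and only if $\mathcal A(h,\theta H)=0$. Let $\mathcal C=\{(h,\theta H):(h,H)\in\mathcal D_0\}$. Since $h\ne0$ for $X\ne X_0$, recovery is equivalent to $\mathcal C\cap\ker\mathcal A=\{0\}$. By Lemma~\ref{lemCone}, $W$ is the norm of the projection of $(g,G)$ onto the closure of $\mathcal C$. The first claim follows from Proposition~\ref{propALMT}.

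For the second claim, note that $\mathcal C\ne\{0\}$ and that its nonzero points satisfy $\ip{x_0}h<0$. So $\mathcal C$ is not a subspace, and its relative interior does not contain $0$. If $\mathcal C\cap\ker\mathcal A=\{0\}$, a hyperplane therefore separates $\mathcal C$ from $\ker\mathcal A$. Its normal is a nonzero point of the polar cone lying in $(\ker\mathcal A)^\perp$. With $d=\dim\mathbb V$, this random subspace has codimension $d-m\ge(d-\delta)+\eps\delta$. Apply Proposition~\ref{propALMT} to the polar cone.
\end{proof}

\section{\label{secWidth}The threshold in the general $\SDP_2(\tilde A,\lambda)$ setting}

Section~\ref{secOutline} derives Theorems~\ref{thmOrder} and~\ref{thmSharp} from four lemmas, which are proved in section~\ref{secAux}.

\subsection{\label{secOutline}Proof outline}

We have $\lambda=1/(1+2\theta)$ and $1-\lambda=2\theta\lambda$. It follows from this and from~\eqref{defQ} that
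\begin{equation}\label{scales}
\lambda^2\le\frac1{1+4\theta^2}\le2\lambda^2,\qquad\frac{L^2}{1+4\theta^2}\le Q^2,\qquad\frac{1+k\lambda^2}2\le Q^2\le4(1+k\lambda^2).
\end{equation}
Hence $\lambda R/\sqrt2\le LQ\le2\lambda R$, so that $m_2\asymp(1-\lambda)^2R^2\ell$ and $m_1+m_2\asymp M$. By Proposition~\ref{propCriterion} and~\eqref{poincare}, Theorem~\ref{thmOrder} follows from
\begin{equation}\label{goal1}
\E W\asymp\sqrt{m_1}+\sqrt{m_2}.
\end{equation}
Likewise, Theorem~\ref{thmSharp} follows if we show that under its assumptions
\begin{equation}\label{goal2}
(1-o(1))\max\{\sqrt{m_1},\sqrt{m_2}\}\le\E W\le(1+o(1))(\sqrt{m_1}+\sqrt{m_2}).
\end{equation}

The first lemma is deterministic and takes the place of incoherence. It uses the constraint $Z\succeq0$ in three different ways.

\begin{lemma}\label{lemGeom}
Every $(h,H)\in\mathcal D$ satisfies
\begin{enumerate}
\item[(a)] $\|h_{S^c}\|_1\le\sqrt k\,\|h\|_2$;
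\item[(b)] $\|H\|_*\le4\|h\|_2$ and $\theta\|H\|_*\le4(1-\lambda)N(h,H)$;
\item[(c)] $\|H_{\Omega^c}\|_{\ell_1}\le2(1+L)Q\,N(h,H)$.
\end{enumerate}
\end{lemma}

The next lemma is the usual width estimate of compressed sensing (compare~\cite{CRPW}). The one after it is a consequence of Seginer's theorem~\cite{Seginer}.

\begin{lemma}\label{lemVector}
Let $\xi\in\R^n$ be a centered Gaussian vector whose coordinates have variance at most $1$, and let $\kappa>0$. Then
\[
\E\sup\{\ip\xi h:\ \|h\|_2\le1,\ \|h_{S^c}\|_1\le\kappa\sqrt k\}\le\kappa\sqrt{m_1}+\sqrt{2k}.
\]
\end{lemma}

\begin{lemma}\label{lemMatrix}
Let $Y$ be a symmetric matrix of size at most $n$ with zero diagonal, whose entries above the diagonal are independent copies of a symmetric random variable $\zeta$. Then
\[
\E\|Y\|\le C\big(\log n+n(\E e^{\zeta^2/2}-1)\big)^{1/2}.
\]
\end{lemma}

The last lemma provides a positive semidefinite matrix of small $\ell_1$ norm which is well correlated with $G$.

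\begin{lemma}\label{lemP}
There is an absolute constant $n_0$ such that the following holds for $n\ge n_0$ and $\rho\ge2$. There is a matrix $P=P(G)\succeq0$, supported on $S^c\times S^c$, with
\[
\Tr P=1,\qquad\|P\|_{\ell_1}\le\rho,\qquad\|P\|_F\le2/\sqrt n,\qquad\E\ip GP\ge c\rho\sqrt{\log(1+n/\rho^2)}.
\]
If $\rho\to\infty$ and $\rho^2=o(n)$, one can arrange that $\E\ip GP\ge(1-o(1))\rho\sqrt{\log(n/\rho^2)}$.
\end{lemma}

Both Lemma~\ref{lemP} and the upper bound below rest on thresholding the entries of $G$. This device, and the construction of feasible points out of the noise, come from work on sparse PCA~\cite{KNV,DM,DKNS}.

\paragraph{Upper bound.}
Write $\soft_\tau(t)=\sign(t)(|t|-\tau)_+$ and take $\tau=\sqrt\ell$. Let $Y$ have zero diagonal and off-diagonal entries $\soft_\tau(G_{ij})$. For $\zeta=\soft_\tau(G_{12})$,
\[
\E e^{\zeta^2/2}-1=\frac2{\sqrt\pi}\int_0^\infty(e^{t^2/2}-1)e^{-(t+\tau)^2}\,dt\le e^{-\tau^2}.
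\]
Moreover $ne^{-\tau^2}=nR^2/(n+R^2)\le R^2\min\{1,\ell\}$, since $y/(1+y)\le\log(1+y)$ for $y\ge0$. Put $G'=G_\Omega+(\operatorname{diag}(G)+Y)_{\Omega^c}$. Then $\|G'\|\le\|G_\Omega\|+\max_j|G_{jj}|+2\|Y\|$, and Lemma~\ref{lemMatrix} gives
\[
\E\|G'\|\le C\big(\sqrt k+\sqrt{\log n}+R\min\{1,\sqrt\ell\}\big).
\]
The matrix $G-G'$ vanishes on $\Omega$ and has entries of modulus at most $\tau$. Therefore
\[
\theta\ip GH\le\theta\tau\|H_{\Omega^c}\|_{\ell_1}+\|G'\|\,\theta\|H\|_*.
\]
We bound these two terms by Lemma~\ref{lemGeom}(c) and (b), and we bound $\ip gh$ by Lemmas~\ref{lemGeom}(a) and~\ref{lemVector}. This yields
\begin{equation}\label{upper}
\E W\le\sqrt{m_1}+\sqrt{m_2}+C\big(\sqrt k+\sqrt{\log n}+(1-\lambda)R\min\{1,\sqrt\ell\}\big).
\end{equation}
As $k+\log n\le Cm_1$, the upper bound in~\eqref{goal1} follows. Under the assumptions of Theorem~\ref{thmSharp}, the quantities $k$, $n/k$ and $\ell$ all tend to infinity. The last term of~\eqref{upper} is then $o(\sqrt{m_1}+\sqrt{m_2})$, which gives the upper bound in~\eqref{goal2}.

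\paragraph{Lower bound by $m_1$.}
Both lower bounds use the following observation. If a random pair $(h,H)\in\mathcal D$ satisfies $N(h,H)\le\bar N$ for a deterministic $\bar N$, then
\begin{equation}\label{test}
\E W\ge\bar N^{-1}\,\E\big[\ip gh+\theta\ip GH\big].
\end{equation}

The coordinates of $\xi=g+2\theta Gx_0$ on $S^c$ are independent, with variance $1+2\theta^2$. Given an integer $d\in[k,n-k]$, choose $d$ disjoint blocks of size $\lfloor(n-k)/d\rfloor$ in $S^c$. Let $y$ have one nonzero entry in each block, placed where $|\xi_j|$ is largest and equal to $\sign(\xi_j)(\sqrt k-1/2)/d$. Fix $i\in S$ and put
\[
h=y-\frac s{\sqrt k},\qquad H=x_0h^T+hx_0^T+\frac{2L}{\sqrt k}\,e_ie_i^T.
\]
Then $\Tr H=0$, $Z\succeq0$ and
\[
F(h,H)=2(1+L)(\|y\|_1-\sqrt k)+\frac{2L}{\sqrt k}=-(1+L)+\frac{2L}{\sqrt k}\le0,
\]
so $(h,H)\in\mathcal D$. Lemma~\ref{lemGeom}(b) gives $N(h,H)^2\le(1+16\theta^2)(1+k/d)$. The expectation in~\eqref{test} equals $\E\ip\xi y$. Let $\chi(j)$ be the expected largest modulus of $j$ independent standard Gaussians. We obtain
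\begin{equation}\label{lower1}
\E W\ge\sqrt{\frac{1+2\theta^2}{1+16\theta^2}}\;\frac{\sqrt k-1/2}{\sqrt{1+k/d}}\;\chi\big(\lfloor(n-k)/d\rfloor\big).
\end{equation}
Recall that $\chi(j)\ge c\sqrt{\log(ej)}$ and that $\chi(j)\sim\sqrt{2\log j}$ as $j\to\infty$. The choice $d=k$ gives $\E W\ge c\sqrt{m_1}$ in all cases. Under the assumptions of Theorem~\ref{thmSharp}, and if $\theta\to0$, the choice $d=k\lceil\log(n/k)\rceil$ gives $\E W\ge(1-o(1))\sqrt{m_1}$.

\paragraph{Lower bound by $m_2$.}
We may assume that $n\ge n_0$, since otherwise $m_2\le Cn_0\le Cm_1$. The vector $s'=s-Lx_0$ is orthogonal to $x_0$, and $\|s'\|_2^2=k-L^2$. Define
\begin{equation}\label{defStar}
\begin{gathered}
a=\frac{L-1}{1+4\theta^2},\qquad u=\frac{s'}{1+2\theta^2},\\
h_*=-(1+a)x_0-u,\qquad H_*=-2a\,x_0x_0^T-x_0u^T-ux_0^T.
\end{gathered}
\end{equation}
Then
\begin{equation}\label{normStar}
N(h_*,H_*)^2=(1+a)^2+4\theta^2a^2+(1+2\theta^2)\|u\|_2^2=1+(1+L)a+\ip su=Q^2.
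\end{equation}
The same pair will certify Lemma~\ref{lemGeom}(c), which is why the upper and lower constants match.

Fix $\eta\in(0,1]$ and set
\[
t=\eta\lambda Q,\qquad z=2(a+t),\qquad r=2L+L(1+L)z+2(1+L)\ip su,\qquad\rho=r/z.
\]
By~\eqref{scales} we have $\lambda L\le Q$ and $a\le\sqrt2\lambda Q$. Together with~\eqref{normStar} this gives
\[
2\eta\lambda Q\le z\le5\lambda Q,\qquad2LQ^2\le r\le4LQ^2+4L^2t\le8LQ^2,
\]
and hence
\begin{equation}\label{rho}
2\le L(1+L)\le\rho\le8R/\eta.
\end{equation}
Let $P$ be the matrix of Lemma~\ref{lemP} for this $\rho$, and put
\[
h=h_*-tx_0,\qquad H=H_*-2t\,x_0x_0^T+zP.
\]
Direct substitution gives $\Tr H=0$, $Z=2x_0x_0^T+zP\succeq0$ and $F(h,H)=-r+z\|P\|_{\ell_1}\le0$. So $(h,H)\in\mathcal D$. Since $\theta\lambda\le1/2$,
\[
N(h,H)\le Q+t\sqrt{1+4\theta^2}+\theta z\|P\|_F\le Q\big(1+\eta+5/\sqrt n\big).
\]
Only $P$ is random, so the expectation in~\eqref{test} equals $\theta z\,\E\ip GP$. Using $z=r/\rho\ge2LQ^2/\rho$, we obtain
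\begin{equation}\label{lower2}
\E W\ge\frac{2\theta LQ}{1+\eta+5/\sqrt n}\cdot\frac{\E\ip GP}\rho.
\end{equation}
For $\eta=1$, Lemma~\ref{lemP} and~\eqref{rho} give $\E W\ge c\,\theta LQ\sqrt\ell\ge c\sqrt{m_2}$. This completes the proof of~\eqref{goal1} and of Theorem~\ref{thmOrder}.

Now work under the assumptions of Theorem~\ref{thmSharp}. For fixed $\eta$, \eqref{rho} shows that $\rho\to\infty$, $\rho^2=o(n)$ and $\log(n/\rho^2)\ge(1-o(1))\ell$. Thus~\eqref{lower2} gives $\E W\ge(1-o(1))\sqrt{m_2}/(1+\eta)$. As $\eta$ is arbitrary, $\E W\ge(1-o(1))\sqrt{m_2}$.

To finish, we may pass to a subsequence along which $\theta$ either tends to $0$ or is bounded away from $0$. In the first case~\eqref{lower1} gave $\E W\ge(1-o(1))\sqrt{m_1}$. In the second case $m_2$ is of order $R^2\ell$, while $m_1\le2k(\ell+\log(R^2/k))$ and $R^2/k\ge L^2\to\infty$. Hence $m_1=o(m_2)$. This proves~\eqref{goal2} and Theorem~\ref{thmSharp}.\qed

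\subsection{\label{secAux}Auxiliary results}

\subsubsection{Proof of Lemma~\ref{lemGeom}}

(a) Let $q=s+\sign(h_{S^c})$, so that $\ip q{x_0}=L$. Whenever $Z\succeq0$,
\begin{equation}\label{rankOneTest}
F(h,H)\ge2\ip qh+q^THq=2(1+L)\ip qh+q^TZq\ge2(1+L)\big(\ip sh+\|h_{S^c}\|_1\big).
\end{equation}
Since $F\le0$ on $\mathcal D$, we get $\|h_{S^c}\|_1\le-\ip sh\le\sqrt k\|h\|_2$.

(b) We have $\|H\|_*\le2\|h\|_2+\Tr Z\le4\|h\|_2$. The quadratic form of $H$ agrees with that of $Z$ on $x_0^\perp$, so $H$ has at most one negative eigenvalue. As $\Tr H=0$, this gives $\|H\|_*\le2\|H\|_F$. Hence $\theta\|H\|_*\le\min\{4\theta,2\}N(h,H)$, and $\min\{4\theta,2\}\le8\theta/(1+2\theta)=4(1-\lambda)$.

(c) With $s'=s-Lx_0$ as above, put
\[
V=\beta\,x_0x_0^T+\alpha\,(x_0s'^T+s'x_0^T)+s's'^T,\qquad\alpha=\frac{L-2\theta^2}{1+2\theta^2},\qquad\beta=\frac{L^2+4\theta^2}{1+4\theta^2}.
\]
If $\alpha\ge0$, then $\alpha^2\le L^2/(1+2\theta^2)^2\le\beta$. If $\alpha<0$, then $\alpha^2\le1\le\beta$. In both cases $V\succeq0$. In the notation of~\eqref{defStar},
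\begin{gather*}
L+\beta=(1+L)(1+a),\qquad L^2-\beta=4\theta^2(1+L)a,\\
(1+\alpha)s'=(1+L)u,\qquad(L-\alpha)s'=2\theta^2(1+L)u.
\end{gather*}
These identities say that $s+Vx_0=-(1+L)h_*$ and $ss^T-V=-2\theta^2(1+L)H_*$. Using $F\le0$ and $\ip VZ\ge0$, we find
\begin{align*}
\|H_{\Omega^c}\|_{\ell_1}&\le-2\ip sh-s^THs+\ip VZ\\
&=-2\ip{s+Vx_0}h-\ip{ss^T-V}H\\
&=2(1+L)\big(\ip{h_*}h+\theta^2\ip{H_*}H\big).
\end{align*}
The Cauchy--Schwarz inequality and~\eqref{normStar} conclude the proof.\qed

\begin{remark}\label{remColumn}
The term $\lambda^{-2}$ in $R$ is caused by the first row and column of $X$ in the objective. If one minimizes $\|\tilde X\|_{\ell_1}$ instead, then $F$ becomes $s^THs+\|H_{\Omega^c}\|_{\ell_1}$, and (a) and (b) hold with the same proofs. The inequalities $s^TZs\ge0$ and $s'^THs'\ge0$ give $\|H_{\Omega^c}\|_{\ell_1}\le-s^THs\le2L\sqrt k\min\{\|h\|_2,\|H\|_F\}$. The upper bound argument then proves the sufficient condition of Theorem~\ref{thmOrder} with $R$ replaced by $L\sqrt k$, for all $\lambda\in(0,1]$.
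\end{remark}

\subsubsection{Proof of Lemma~\ref{lemVector}}

Let $\tau=\sqrt{2\log(n/k)}$ and $\xi'=\xi_S+\soft_\tau(\xi_{S^c})$. Then $\ip\xi h\le\tau\|h_{S^c}\|_1+\|\xi'\|_2\|h\|_2$. A centered Gaussian of variance at most $1$ satisfies $\E\soft_\tau(\xi_j)^2\le e^{-\tau^2/2}=k/n$. Hence $\E\|\xi'\|_2^2\le2k$.\qed

\subsubsection{Proof of Lemma~\ref{lemMatrix}}

Seginer's theorem~\cite{Seginer} states that a matrix $U$ with independent, identically distributed, centered entries satisfies
\[
\E\|U\|\le C\big(\E\max_i\|U^Te_i\|_2+\E\max_j\|Ue_j\|_2\big).
\]
Complete the strictly upper triangular part $Y^+$ of $Y$ to such a square matrix $U$. Then $Y^+=\E[U\mid Y^+]$, so $\E\|Y\|\le2\E\|U\|$ by Jensen's inequality. A second use of Jensen's inequality gives
\[
\E\max_j\|Ue_j\|_2^2\le2\log\big(n(\E e^{\zeta^2/2})^n\big)\le2\log n+2n(\E e^{\zeta^2/2}-1).
\]
The same bound holds for the rows.\qed

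\subsubsection{Proof of Lemma~\ref{lemP}}

Let $\nu=n-k\ge n/2$. Let $T\ge1$ be a parameter such that $p=(T^2\rho^2+\log n)/n<1$, and define $\tau$ by $\mathbb P(|G_{12}|>\tau)=p$. Put $B_{ij}=\sign(G_{ij})\mathbf 1\{|G_{ij}|>\tau\}$ for distinct $i,j\in S^c$, and $B_{ij}=0$ otherwise.

The variable $\|B\|_{\ell_1}$ has mean $\nu(\nu-1)p\ge n^2p/8$ and variance at most twice its mean. Lemma~\ref{lemMatrix} gives $\E\|B\|\le C\sqrt{np}$, because $np\ge\log n$. Since also $np\ge T^2\rho^2$, the inequalities of Chebyshev and Markov show that the event
\[
\mathcal E=\big\{\|B\|_{\ell_1}\ge n^2p/16,\quad\|B\|\le np/(16\rho)\big\}
\]
has probability at least $1-C_*/T$, for an absolute constant $C_*\ge1$. Define
\[
P=\frac1\nu I_{S^c\times S^c}+\frac{\rho-1}{\|B\|_{\ell_1}}B\quad\text{on }\mathcal E,\qquad P=\frac1\nu I_{S^c\times S^c}\quad\text{otherwise}.
\]
On $\mathcal E$ the second term has operator norm at most $1/n$. Hence $0\preceq P\preceq(2/\nu)I$, $\Tr P=1$, $\|P\|_{\ell_1}\le\rho$ and $\|P\|_F^2\le\|P\|\Tr P\le4/n$. As $\ip GB\ge\tau\|B\|_{\ell_1}$,
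\begin{equation}\label{corr}
\E\ip GP\ge(1-C_*/T)(\rho-1)\tau.
\end{equation}

For the first claim take $T=2C_*$, $c_*=1/(2T^2)$ and $n_0=4/c_*^2$. If $2\le\rho\le c_*\sqrt n$, then $p\le\rho/\sqrt n\le1/2$. So $\tau\ge c\sqrt{\log(1/p)}\ge c\sqrt{\log(1+n/\rho^2)}$, and~\eqref{corr} gives the claim. If $\rho>c_*\sqrt n$, use the matrix built for $c_*\sqrt n$. It satisfies $\E\ip GP\ge c\sqrt n$, and $\rho^2\log(1+n/\rho^2)\le n$.

For the second claim take $T=\log(n/\rho^2)\to\infty$. Then $\log n=T+2\log\rho\le T^2\rho^2$, so $T^2e^{-T}\le p\le2T^2e^{-T}$. Since $G_{12}$ has variance $1/2$, we have $\tau^2\sim\log(1/p)\sim T$. The claim again follows from~\eqref{corr}.\qed

\section{\label{secTilt}Unique recovery in the setting of $\SDP_3(\tilde A,\lambda)$}

Let $\Phi(x)=(2\lambda x,(1-\lambda)xx^T)\in\mathbb V$, so that $b=\mathcal A\Phi(x_0)$ with $\mathcal A$ as in~\eqref{defA}. Define $\Pi_0(u,U)=u$ and $\Pi_j(u,U)=Ue_j$ for $1\le j\le n$. Each $\Pi_j\Phi(x_0)$ is a multiple of $x_0$. Let $\mathcal H_k$ keep $k$ entries of largest modulus of a vector and set the others to zero.

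For every $j\in\{0,\dots,n\}$ and $\sigma\in\{\pm1\}$, start from $x^0=0$ and perform $t_0=\lceil\log_2(2\Gamma/\lambda)\rceil$ steps of
\begin{equation}\label{iteration}
y^t=\mathcal H_k\Big(\sigma\,\Pi_j\big[\Phi(x^t)+m^{-1}\mathcal A^*\big(b-\mathcal A\Phi(x^t)\big)\big]\Big),\qquad x^{t+1}=y^t/\|y^t\|_2,
\end{equation}
with $x^{t+1}=e_1$ if $y^t=0$. The vector $v$ in~\eqref{sdp3} is the one among the $2n+2$ outputs with the smallest residual $\|b-\mathcal A\Phi(v)\|_2$. The iteration does most of the work, and the semidefinite program turns its approximate answer into an exact one.

The ingredients have a history. Hard thresholding for nonlinear observations is studied in~\cite{Blumensath}, and the treatment of a nonlinear part as noise in~\cite{PV}. Reading the signal off one heavy column is used in~\cite{LWB,Cosse2}. A linear term built from an initial estimate appears in the anchored convex programs of~\cite{BR,GS,HV}.

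\subsection{Proof outline}

For a subset $\mathcal T$ of the unit sphere of $\mathbb V$, let $w(\mathcal T)=\E\sup_{\psi\in\mathcal T}\ip{(g,G)}\psi$. We use the following deviation inequality.

\begin{proposition}[see~\cite{LMPV}]\label{propDev}
For every such $\mathcal T$ and every $t>0$, with probability at least $1-2e^{-t^2}$,
\[
\sup_{\psi\in\mathcal T}\big|\|\mathcal A\psi\|_2-\sqrt m\big|\le C\,(w(\mathcal T)+t).
\]
\end{proposition}

The next lemma is proved in section~\ref{secField}.

\begin{lemma}\label{lemField}
Under the assumption of Theorem~\ref{thmTilt}, $\|v-x_0\|_2\le1/\Gamma$ with probability at least $1-2e^{-k\log(en/k)}$.
\end{lemma}

Suppose that $\|v-x_0\|_2\le1/\Gamma$. Let $X\ne X_0$ be a feasible matrix whose objective~\eqref{sdp3} is at most that of $X_0$. By~\eqref{basic} and~\eqref{rankOneTest},
\[
2(1+L)\big(\ip sh+\|h_{S^c}\|_1\big)\le2\Gamma\ip vh\le-\Gamma\Tr Z+2\|h\|_2.
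\]
Hence $2(1+L)\|h_{S^c}\|_1+\Gamma\Tr Z\le\big(2(1+L)\sqrt k+2\big)\|h\|_2\le6k\|h\|_2$. It follows that
\begin{equation}\label{smallCone}
\|h_{S^c}\|_1\le2\sqrt k\,\|h\|_2,\qquad Z\succeq0,\qquad\Tr Z\le\frac{2\|h\|_2}{5\sqrt n}.
\end{equation}
These conditions do not involve $v$, so the dependence of $v$ on the data causes no difficulty.

Let $\mathcal T$ be the set of points $(h,\theta H)$ such that $(h,H)$ satisfies~\eqref{smallCone} and $N(h,H)=1$. For such pairs $\|H\|_F\ge\sqrt2\|h\|_2-\Tr Z\ge\|h\|_2$, and so $\|h\|_2\le(1+\theta^2)^{-1/2}$. Furthermore
\[
\ip gh+\theta\ip GH\le\ip{g+2\theta Gx_0}h+\theta\|G\|\Tr Z.
\]
The coordinates of $g+2\theta Gx_0$ have variance at most $1+4\theta^2$, and $\E\|G\|\le C\sqrt n$. Lemma~\ref{lemVector} thus gives $w(\mathcal T)\le C\sqrt{k\log(en/k)}$.

Since $\lambda^2+\mu_0^2\le2$, the number $m$ is at least a large multiple of $k\log(en/k)$. By Proposition~\ref{propDev}, $\ker\mathcal A$ misses $\mathcal T$ with probability at least $1-2e^{-k\log(en/k)}$. On this event no such $X$ exists. Together with Lemma~\ref{lemField}, this proves Theorem~\ref{thmTilt}.\qed

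\subsection{Auxiliary results}

\subsubsection{\label{secField}Proof of Lemma~\ref{lemField}}

Write $\|\cdot\|_{\mathbb V}$ for the norm of $\mathbb V$. Let $\Sigma$ be the set of pairs $(u,U)\in\mathbb V$ such that $\operatorname{rank}U\le4$ and $u$, $U$ are supported on $J$, $J\times J$ for some $J$ with $|J|\le3k$. The unit vectors of $\Sigma$ have width at most
\[
\E\max_{|J|\le3k}\big(\|g_J\|_2+2\|G_{J\times J}\|\big)\le C\sqrt{k\log(en/k)},
\]
by Gaussian concentration and a union bound over $J$. Put $\eps=(\lambda+\mu_0)/32$. By Proposition~\ref{propDev}, with the stated probability,
\begin{equation}\label{rip}
\big|m^{-1}\|\mathcal A\psi\|_2^2-\|\psi\|_{\mathbb V}^2\big|\le\eps\|\psi\|_{\mathbb V}^2\qquad\text{for all }\psi\in\Sigma.
\end{equation}
We work on this event. There are $j\in\{0\}\cup S$ and a sign $\sigma$ such that $\sigma\Pi_j\Phi(x_0)=\gamma x_0$, where
\[
\gamma=\max\{2\lambda,(1-\lambda)\mu_0\}\ge\frac{2\lambda+(1-\lambda)\mu_0}2\ge\frac{\lambda+\mu_0}2=16\eps.
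\]
We show by induction that this run satisfies $\|x^t-x_0\|_2\le2^{-t}$. The case $t=0$ is clear.

Let $\Delta=\Phi(x_0)-\Phi(x^t)$. The map $\Phi$ is $2$-Lipschitz on the unit ball, so $\|\Delta\|_{\mathbb V}\le2^{1-t}$. The argument of $\mathcal H_k$ in~\eqref{iteration} is $\gamma x_0+\omega$, where
\[
\omega=\sigma\,\Pi_j(m^{-1}\mathcal A^*\mathcal A-I)\Delta.
\]
Let $J$ be the union of $S$ and the $k$ retained indices, and let $u$ be a unit vector supported on $J$. Then $\Pi_j^*u$ is $(u,0)$ or $(0,(ue_j^T+e_ju^T)/2)$, and it has norm at most $1$. The span of $\Pi_j^*u$ and $\Delta$ lies in $\Sigma$. By~\eqref{rip}, the compression of $m^{-1}\mathcal A^*\mathcal A-I$ to this span has norm at most $\eps$. Hence $\|\omega_J\|_2\le\eps2^{1-t}$.

The vector $y^t$ is a best $k$-sparse approximation of $\gamma x_0+\omega_J$. Therefore
\[
\|y^t-\gamma x_0\|_2\le2\|\omega_J\|_2\le\gamma2^{-t-2}.
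\]
In particular $y^t\ne0$, and $\|x^{t+1}-x_0\|_2\le2\|y^t-\gamma x_0\|_2/\gamma\le2^{-t-1}$. This completes the induction.

The residual of $v$ is at most that of the output of this run. Applying~\eqref{rip} to both residuals gives
\[
2\lambda\|v-x_0\|_2\le\|\Phi(v)-\Phi(x_0)\|_{\mathbb V}\le\sqrt{\frac{1+\eps}{1-\eps}}\;2^{1-t_0}\le2^{2-t_0}\le\frac{2\lambda}\Gamma,
\]
which is the claim.\qed

\subsubsection{Proof of Proposition~\ref{propLow}}

We use the standard Hermite expansion, see~\cite{KWB}. A related computation for sparse phase retrieval appears in~\cite{AV}.

On the unit sphere, $\|\Phi(x)\|_{\mathbb V}^2=4\lambda^2+(1-\lambda)^2\ge4/5$ is constant. Put $\phi=\Phi(x_0)/\|\Phi(x_0)\|_{\mathbb V}$, $a_i=(c_i,A_i)$ and $y_i=b_i/\|\Phi(x_0)\|_{\mathbb V}$. Under $\mathbb P_0$ the $a_i$ and $y_i$ are independent and standard Gaussian. Under $\mathbb P_1$ we have $y_i=\ip{a_i}\phi$. By the Cauchy--Schwarz inequality, it suffices to show that
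\[
\Lambda=\sum_f(\E_{\mathbb P_1}f)^2=o(1),
\]
where $f$ runs over the normalized multivariate Hermite polynomials of degrees $1$ to $2D$.

Let $\mathrm{He}_d$ be the normalized Hermite polynomial of degree $d$. For a unit vector $\phi$, the expansion of $a\mapsto\mathrm{He}_d(\ip a\phi)$ contains only Hermite polynomials of degree $d$. Moreover $\E\,\mathrm{He}_d(\ip a\phi)\mathrm{He}_d(\ip a{\phi'})=\ip\phi{\phi'}^d$. So a polynomial $f$ of degree $d_i$ in each $y_i$ contributes to $\Lambda$ only if it also has degree $d_i$ in each $a_i$. By Parseval's identity, these polynomials contribute $\E\ip\phi{\phi'}^{d_1+\dots+d_m}$ in total, where $\phi'$ comes from an independent copy $x_0'$ of $x_0$. Hence
\[
\Lambda=\sum_{d=1}^D\binom{m+d-1}d\,\E\ip\phi{\phi'}^d\le\E\sum_{d=1}^D\frac{t^d}{d!},\qquad t=(m+D)\,|\ip\phi{\phi'}|.
\]

Let $j$ be the number of indices common to the supports of $x_0$ and $x_0'$, and let $\ell_0=\log(n/k^2)$. Each value of $j$ has probability at most $\binom kj(k/n)^j\le e^{-j\ell_0}$. Since $|\ip\phi{\phi'}|\le5\lambda^2j/k+j^2/k^2$, the assumption on $m+D$ gives $t\le\kappa j\ell_0/2$, where $\kappa=1+j/D$. The sum over $d$ vanishes if $j=0$. Otherwise it is at most $\kappa^De^{t/\kappa}\le e^{j+j\ell_0/2}$. We conclude that
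\[
\Lambda\le\sum_{j\ge1}e^{j-j\ell_0/2}=\sum_{j\ge1}\big(ek/\sqrt n\big)^j=o(1),
\]
as required.\qed

\end{document}
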